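\documentclass[11pt]{amsart}
\usepackage{amssymb,hyperref}

\newcommand{\eps}{\varepsilon}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\tX}{\tilde X}
\newcommand{\tY}{\tilde Y}
\newcommand{\teps}{\tilde\varepsilon}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title[Sharp Deviation Bounds for Fast-Slow SDEs]{Sharp Deviation Bounds and Optimal Time-Scale Separation for Fast-Slow SDEs with Non-Contractive Fast Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

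\begin{document}

\begin{abstract}
We prove deviation inequalities for the averaging error of fully coupled fast-slow SDEs with a decreasing scale parameter $(\eps_t)_{t\ge0}$ and possibly degenerate noise. The frozen dynamics is confining and exponentially ergodic, but it need not contract. The bound consists of a Gaussian term, a term caused by one large excursion of the fast variable, and a bias $\eps^\kappa$, where $\kappa$ is a H\"older index of the frozen semigroup. It contains the maximal $L^p$-estimate of Kassing and Miwa, and its dependence on $\eps$ is optimal. In particular, $\kappa=1/2$ is the threshold for the strong order $1/2$, even for smooth coefficients. As a consequence, we determine exactly which schedules guarantee that the slow variable is an asymptotic pseudo-trajectory of the averaged ODE. For $p$-dissipative systems and $\eps_t\asymp t^{-q}$, the known condition $q>2/p$ becomes $q\ge1/(p-1)$. For bounded diffusion coefficients, the condition is $\eps_t\log t\to0$.
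\end{abstract}

\maketitle

\section{Introduction}

In many models, one group of variables equilibrates much faster than the others. The averaging principle then describes the slow variables by a closed equation, whose drift is integrated against the equilibrium of the fast ones; see \cite{Kha68,FW12}. For a constant ratio $\eps$ of the time-scales and smooth, dissipative coefficients, the strong error has order $\sqrt\eps$ \cite{Liu10}. Under ellipticity, H\"older coefficients are treated in \cite{RSX19}. For degenerate noise, Sheng, Wu and Yin \cite{SWY26} recently obtained the order $1/2$ in $L^2$ from Lipschitz continuity and dissipativity, without differentiability. See also \cite{Dini26} for Poisson equations and limit theorems in the degenerate case.

Motivated by optimization, Kassing and Miwa \cite{KM26} let the parameter decrease in time and study
\begin{equation}\label{eq:system}
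\begin{cases}
dX_t=f(X_t,Y_t)\,dt,\\
dY_t=\eps_t^{-1}g(X_t,Y_t)\,dt+\eps_t^{-1/2}\sigma(X_t,Y_t)\,dW_t.
\end{cases}
\end{equation}
They require bounds on first and second derivatives of the coefficients and, for some $p\ge2$ and $\beta>0$, the \emph{$p$-dissipativity} condition
\begin{equation}\label{eq:dissi}
\langle y-y',g(x,y)-g(x,y')\rangle+\tfrac{p-1}{2}|\sigma(x,y)-\sigma(x,y')|^2\le-\beta|y-y'|^2.
\end{equation}
Their main result \cite[Theorem~1.5]{KM26} bounds the $L^p$-norm of the maximal averaging error on $[T_0,T_0+T]$ by $C\sqrt{\eps_{T_0}}$. They deduce that this error vanishes almost surely as $T_0\to\infty$ if $\eps_t=O(t^{-q})$ with $q>2/p$.

Two questions remain. How much stability of the fast dynamics does the order $1/2$ need? And how likely is a large error? The second question decides how slowly $\eps_t$ may decay, and hence how much fast time has to be simulated. We answer both with one deviation inequality and matching examples.

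Tail bounds are known in neighboring settings. Pepin \cite{Pep17} proves Gaussian concentration for time averages of diffusions under exponential gradient bounds, and studies linear two-scale examples. Additive functionals of time-homogeneous Markov chains are treated in \cite{AB15} by regeneration and in \cite{DMNS21} under weighted Wasserstein ergodicity. For discrete stochastic approximation with Markov noise, see \cite{AMZ26,LLZ26}. To our knowledge, these results do not cover \eqref{eq:system}, where the slow variable feeds back into a fast variable that may be heavy-tailed, non-contractive and without a minorization condition.

We work on a filtered probability space with the usual conditions, which carries a $d_2$-dimensional Brownian motion $W$. The solution of \eqref{eq:system} takes values in $\R^{d_1}\times\R^{d_2}$ and starts from a deterministic point. Matrices carry the Frobenius norm, $\mathcal W_1$ is the $1$-Wasserstein distance, and $V(y)=(1+|y|^2)^{1/2}$.

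\begin{assumption}\label{assu:coeff}
The maps $f,g,\sigma$ are globally Lipschitz, and there are $K>0$ and $\gamma,\theta\in[0,1]$ such that, for all $x,y$,
\[
|f(x,y)|\le KV(y)^\gamma,\qquad|g(x,y)|\le KV(y),\qquad|\sigma(x,y)|\le KV(y)^\theta.
\]
\end{assumption}

\begin{assumption}\label{assu:eps}
The schedule $\eps\colon[0,\infty)\to(0,1]$ is continuous and non-increasing, with limit $0$.
\end{assumption}

For $\gamma=\theta=1$, Assumption~\ref{assu:coeff} is \cite[Assumption~1.1]{KM26} without its differentiability part. The normalization $\eps_0\le1$ can be achieved by rescaling $\eps$, $g$ and $\sigma$.

Let $\hat Y^{x,y}$ solve the \emph{frozen fast SDE}
\[
d\hat Y_t=g(x,\hat Y_t)\,dt+\sigma(x,\hat Y_t)\,d\hat W_t,\qquad\hat Y_0=y,
\]
and denote its semigroup by $P^x_t$ and its generator by $\mathcal L$. For $p>0$ one has $\mathcal LV^p=pV^{p-2}Q_p$, where
\[
Q_p(x,y)=\langle y,g(x,y)\rangle+\frac12|\sigma(x,y)|^2+\frac{p-2}{2}\,\frac{|\sigma(x,y)^\top y|^2}{V(y)^2}.
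\]
We replace \eqref{eq:dissi} by two weaker conditions, one on the size of the fast variable and one on its memory.

\begin{definition}\label{def:main}
Let $p>1$ and $\kappa\in[0,1]$. The fast variable is \emph{$p$-confining} if there are $K,\beta>0$ with $Q_p(x,y)\le K-\beta V(y)^2$ for all $x,y$. It is \emph{$\kappa$-mixing} if there are $K,\beta>0$ such that, for all $x,y,y'$ and $t\ge0$,
\[
\mathcal W_1\big(P^x_t(y,\cdot),P^x_t(y',\cdot)\big)\le Ke^{-\beta t}\,|y-y'|^\kappa\,\big(V(y)+V(y')\big)^{1-\kappa}.
\]
\end{definition}

\begin{remark}\label{rem:open}
Both conditions weaken when their index decreases. Under Assumption~\ref{assu:coeff}, a $p$-confining variable is $p'$-confining for some $p'>p$, since $|\sigma|\le KV$. For a confining variable, $0$-mixing just means exponential ergodicity in $\mathcal W_1$, uniformly in $x$, and it already implies $\kappa$-mixing for some $\kappa>0$; see Lemma~\ref{lem:frozen}. At the other end, $1$-mixing is exponential contractivity. Condition \eqref{eq:dissi} implies $1$-mixing by synchronous coupling, and $p$-confinement by taking $y'=0$ and using Young's inequality.
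\end{remark}

Under these conditions the frozen SDE has a unique invariant law $\mu_x$. The \emph{averaged function} $\bar f(x)=\int f(x,y)\,\mu_x(dy)$ is bounded and $\kappa$-H\"older continuous; see Lemma~\ref{lem:Phi}. When it is Lipschitz, which is automatic for $\kappa=1$, we write $\mathbf x_t(x)$ for the flow of the \emph{averaged ODE} $\dot{\mathbf x}=\bar f(\mathbf x)$ and set
\[
\Delta_{T_0}=\Delta_{T_0}^T=\sup_{t\in[T_0,T_0+T]}|X_t-\mathbf x_{t-T_0}(X_{T_0})|.
\]
Our main result is the following.

\begin{theorem}\label{th:main}
Let $p>1$ and $\kappa\in(0,1]$. Suppose that Assumptions~\ref{assu:coeff} and~\ref{assu:eps} hold, that the fast variable is $p$-confining and $\kappa$-mixing, and that $\bar f$ is Lipschitz. For every $T>0$ there is a constant $C$, independent of the schedule, such that the following holds for all $T_0\ge0$ and $\delta>0$, with $\eps=\eps_{T_0}$.
\begin{enumerate}
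\item[(i)] If $\gamma>0$ and $r=p/\gamma$, then
\begin{gather}
\P\big(\Delta_{T_0}>C(\delta+\eps^\kappa)\big)\le Ce^{-\delta^2/\eps}+C\eps^{r-1}\delta^{-r},\label{eq:heavy}\\
\|\Delta_{T_0}\|_{L^r}\le C\eps^{\min\{1/2,\;\kappa,\;1-1/r\}}.\label{eq:moment}
\end{gather}
\item[(ii)] If $\gamma=0$ or $\theta<1$, let $\alpha=\min\{1,2(1-\theta)/\gamma\}$, with $\alpha=1$ for $\gamma=0$. Then
\begin{equation}\label{eq:light}
\P\big(\Delta_{T_0}>C(\delta+\eps^\kappa)\big)\le Ce^{-\delta^2/\eps}+Ce^{-(\delta/\eps)^\alpha}.
\end{equation}
\end{enumerate}
If $\bar f$ is not assumed to be Lipschitz, the same bounds hold with $\Delta_{T_0}$ replaced by $\sup_{t\in[T_0,T_0+T]}|X_t-X_{T_0}-\int_{T_0}^t\bar f(X_s)\,ds|$.
\end{theorem}

The theorem of Kassing and Miwa follows from \eqref{eq:moment} with $\gamma=\kappa=1$ and $p\ge2$. Under their hypotheses, \eqref{eq:heavy} lowers the probability of an error of fixed size from $O(\eps^{p/2})$ to $O(\eps^{p-1})$. If in addition $f$ or $\sigma$ is bounded, \eqref{eq:light} makes it $O(e^{-c/\eps})$.

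The tail terms are optimal; see Remark~\ref{rem:sharp}. So is the bias. Thus the order $1/2$ can fail for every $\kappa<1/2$, however smooth the coefficients are.

\begin{theorem}\label{th:bias}
Let $p>1$ and $0<\kappa<\kappa_1<1$. There is a system satisfying the hypotheses of Theorem~\ref{th:main}, whose coefficients are smooth with bounded derivatives, with $f$ bounded and $\bar f$ constant, such that for $\eps_t=1/(1+t)$ and $T=2$
\[
\limsup_{T_0\to\infty}\ \eps_{T_0}^{-\kappa_1}\,\E[\Delta_{T_0}]=\infty.
\]
\end{theorem}

Several tools in our proofs are classical. We use the same Poisson corrector as \cite{KM26}. The idea that H\"older continuity of a corrector is enough comes from stochastic approximation \cite{BMP90,AMP05}, and a martingale decomposition without derivatives is also used in \cite{SWY26}. Cutting a path into excursions is modeled on the regeneration method, as in \cite{AB15}, and the martingale inequality is of Fuk--Nagaev type \cite{FN71,Fuk73}. The main step here is to evaluate the corrector only when the fast variable has returned to a fixed ball. The excursions in between are not independent, but each has conditional bias $O(\eps^\kappa)$ and a conditional tail that is controlled by confinement alone.

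\section{Asymptotic Pseudo-Trajectories and Optimal Time-Scale Separation}

Following Bena\"im and Hirsch \cite{BH96}, we call $X$ an \emph{asymptotic pseudo-trajectory} of the averaged ODE if $\Delta^T_t\to0$ as $t\to\infty$ for every $T>0$. Theorem~\ref{th:main} identifies the schedules that guarantee this property.

\begin{theorem}\label{th:APT}
Fix $p>1$, $\kappa\in(0,1]$, $\gamma,\theta\in[0,1]$ and a schedule satisfying Assumption~\ref{assu:eps}. The slow variable is almost surely an asymptotic pseudo-trajectory for every system that satisfies the hypotheses of Theorem~\ref{th:main} with these parameters if and only if
\begin{align}
\limsup_{t\to\infty}\frac{\log\eps_t}{\log t}&\le-\frac1{r-1},&&\text{in the case $\gamma>0$ and $\theta=1$},\label{eq:condheavy}\\
\lim_{t\to\infty}\eps_t(\log t)^{1/\alpha}&=0,&&\text{in the case $\gamma=0$ or $\theta<1$}.\label{eq:condlight}
\end{align}
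If the condition fails, there is such a system for which $X$ is almost surely not an asymptotic pseudo-trajectory. For $p\ge2$, it can be chosen to satisfy all hypotheses of \cite[Theorem~1.5]{KM26}.
\end{theorem}

\begin{proof}[Proof of sufficiency]
Let $L$ be the Lipschitz constant of $\bar f$. As in \cite{KM26}, the flow property and Gr\"onwall's lemma give
\begin{equation}\label{eq:grid}
\Delta^T_t\le(1+e^{LT})\,\Delta^{T+1}_s,\qquad s\le t\le s+1.
\end{equation}
By the Borel--Cantelli lemma, it therefore suffices that the tail bounds are summable over $T_0=k\in\N$ for each fixed $\delta$. Both conditions imply $\eps_k\log k\to0$, so the Gaussian terms are summable. Under \eqref{eq:condheavy}, Remark~\ref{rem:open} allows us to use \eqref{eq:heavy} with some $r'>r$, and $\sum_k\eps_k^{r'-1}<\infty$. Under \eqref{eq:condlight}, we have $(\delta/\eps_k)^\alpha\ge2\log k$ for large $k$.
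\end{proof}

Necessity is proved in Section~\ref{sec:lower}.

\begin{remark}\label{rem:sharp}
The power $r-1$ in \eqref{eq:heavy} cannot be increased. Neither can the order $1-1/r$ in \eqref{eq:moment} when $r<2$ and $\kappa=1$, nor the exponent $\alpha$ in \eqref{eq:light} when $\alpha<1$. In each case the argument above would admit a schedule that Theorem~\ref{th:APT} excludes. The Gaussian term is already needed for $f=y$, $g=-y$, $\sigma=1$ and $\eps_t=1/(1+t)$, where $X_{T_0+T}-X_{T_0}$ is Gaussian with variance of order $\eps_{T_0}$.
\end{remark}

The supremum over all later starting times can also be taken inside the expectation.

\begin{corollary}
In the setting of Theorem~\ref{th:main}(i), let $a_k=\sqrt{2\eps_{T_0+k}\log(2+k)}$. Then
\[
\Big\|\sup_{t\ge T_0}\Delta_t\Big\|_{L^r}\le C\bigg(\eps_{T_0}^\kappa+\sup_{k\in\N_0}a_k+\Big(\sum_{k\in\N_0}\eps_{T_0+k}^{r-1}\Big)^{1/r}\bigg).
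\]
\end{corollary}

\begin{proof}
Let $Z_k=(\Delta^{T+1}_{T_0+k}/C-\eps_{T_0+k}^\kappa-a_k)_+$. By \eqref{eq:grid}, the supremum is at most a constant times $\eps_{T_0}^\kappa+\sup_ka_k+(\sum_kZ_k^r)^{1/r}$. Estimate \eqref{eq:excess} below gives $\E Z_k^r\le Ca_0^r(2+k)^{-2}+C\eps_{T_0+k}^{r-1}$, and we sum over $k$.
\end{proof}

The proof of convergence to an attracting equilibrium in \cite[Corollary~2.4]{KM26} uses only the pseudo-trajectory property, so it applies under \eqref{eq:condheavy} or \eqref{eq:condlight}. Our last result shows that $\eps_t\log t\to0$ is necessary for each individual system, unless the fluctuations cancel at the limit point. For ODEs perturbed directly by vanishing white noise, logarithmic conditions of this kind appear in \cite{BH96,ACR13}.

\begin{theorem}\label{th:nonconv}
Suppose that Assumptions~\ref{assu:coeff} and~\ref{assu:eps} hold and that the fast variable is $2$-confining and $0$-mixing. Let $x^*\in\R^{d_1}$, and let $\hat Y$ be the stationary frozen process at $x^*$. Assume that, for some unit vector $w$, the variance of $\int_0^m\langle w,f(x^*,\hat Y_s)\rangle\,ds$ is unbounded in $m\in\N$. If $\limsup_{t\to\infty}\eps_t\log t>0$, then $\P(X_t\to x^*)=0$.
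\end{theorem}

\section{Applications}

We revisit the two applications given in \cite{KM26}.

\subsection*{Heavy ball method}
Let $f=y$, $g=-\nabla L(x)-\beta y$ and $\sigma=\sigma(x)$, where the gradient of the loss $L$ and $\sigma$ are bounded and Lipschitz. Then $\theta=0$ and $\kappa=\alpha=1$. Hence $X$ is an asymptotic pseudo-trajectory of $\dot{\mathbf x}=-\beta^{-1}\nabla L(\mathbf x)$ as soon as $\eps_t\log t\to0$, whereas \cite[Corollary~2.2]{KM26} requires polynomial decay. For every other schedule and every point $x^*$ with $\sigma(x^*)\ne0$, Theorem~\ref{th:nonconv} gives $\P(X_t\to x^*)=0$. Indeed, the variance in that theorem is asymptotic to $m|\sigma(x^*)^\top w|^2/\beta^2$.

\subsection*{Training an energy-based model}
For an energy $E_x(y)$ and a data distribution $\nu$ with finite first moment, let
\[
f=\nabla_xE_x(y)-\int\nabla_xE_x\,d\nu,\qquad g=-\nabla_yE_x(y),\qquad\sigma=\sqrt2\,I.
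\]
Suppose that Assumption~\ref{assu:coeff} holds, and that $\langle y-y',g(x,y)-g(x,y')\rangle\le-\beta|y-y'|^2$ whenever $|y-y'|\ge R$. This allows multimodal energies. Eberle \cite{Ebe16} shows that such a Langevin semigroup contracts $\mathcal W_1$ exponentially up to a constant factor, with constants depending only on $\beta$, $R$ and the Lipschitz constant. Thus $\kappa=\alpha=1$ again. The parameter tracks the gradient flow of the log-likelihood if $\eps_t\log t\to0$, so a sampling time $\int_0^t\eps_s^{-1}ds$ that grows slightly faster than $t\log t$ suffices.

\section{Proof of the main result}\label{sec:proof}

We use the fast clock $\chi(t)=\int_0^t\eps_s^{-1}ds$. Let $(\tX_s,\tY_s,\teps_s)$ be the value of $(X,Y,\eps)$ at time $\chi^{-1}(s)$, and let $(\cG_s)$ be the time-changed filtration. There is a $(\cG_s)$-Brownian motion $B$ with
\[
d\tX_s=\teps_sf(\tX_s,\tY_s)\,ds,\qquad d\tY_s=g(\tX_s,\tY_s)\,ds+\sigma(\tX_s,\tY_s)\,dB_s.
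\]
We write
\[
v_s=V(\tY_s),\qquad h(x,y)=f(x,y)-\bar f(x),\qquad H_{s,t}=\int_s^th(\tX_u,\tY_u)\,du,
\]
and define the corrector by $\Phi(x,y)=\int_0^\infty P^x_t[h(x,\cdot)](y)\,dt$. By Lemma~\ref{lem:Phi}, $|h|\le CV^\gamma$ and $|\Phi|\le CV$. In this section and in Section~\ref{sec:aux}, the constants $c,C>0$ may change from line to line but do not depend on the schedule.

\begin{proof}[Proof of Theorem~\ref{th:main}]
The tail bounds are trivial for $\delta\le\sqrt\eps$, so let $\delta>\sqrt\eps$. We may then replace $\kappa$ by $\min\{\kappa,1/2\}$. Since $\eps/\delta\le1$, the bound \eqref{eq:heavy} gets stronger when $p$ increases, so by Remark~\ref{rem:open} we may assume $r\neq2$. Put
\begin{equation}\label{eq:psi}
\psi(u)=r\log(1+u)\quad\text{in case (i)},\qquad\psi(u)=u^\alpha\quad\text{in case (ii)}.
\end{equation}
Fix $p'>p$ such that the fast variable is $p'$-confining, and choose $K,\beta$ that are valid for this and all other hypotheses.

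\underline{Excursions:}
Let $R=\max\{v_0,\sqrt{2K/\beta}\}$, $\tau_0=0$ and $\xi_0=0$. For $j\ge1$, define
\begin{gather*}
\tau_j=\inf\{s\ge\tau_{j-1}+1:v_s\le R\},\qquad\xi_j=\int_{\tau_{j-1}}^{\tau_j}v_s^\gamma\,ds,\\
A_j=H_{\tau_{j-1},\tau_j}+\Phi(\tX_{\tau_j},\tY_{\tau_j})-\Phi(\tX_{\tau_{j-1}},\tY_{\tau_{j-1}}).
\end{gather*}
As $\xi_j\ge1$ and $\Phi$ is bounded at the times $\tau_j$, we have $|A_j|\le C\xi_j$. Lemmas~\ref{lem:exc} and~\ref{lem:bias} provide $\nu>0$ such that, for $u>0$ and $l\in\N_0$,
\begin{gather}
\P(\xi_j>u\mid\cG_{\tau_{j-1}})\le Ce^{-(1+\nu)\psi(cu)},\qquad\P(\tau_j-\tau_{j-1}>l\mid\cG_{\tau_{j-1}})\le Ce^{-\beta l/2},\label{eq:tails}\\
\big|\E[A_j\mid\cG_{\tau_{j-1}}]\big|\le C\teps_{\tau_{j-1}}^{\,\kappa}.\label{eq:bias}
\end{gather}

\underline{A window of fast time:}
We claim that, for all $s_0\ge0$, $n\in\N$ and $u>0$,
\begin{equation}\label{eq:window}
\P\Big(\sup_{s\in[s_0,s_0+n]}|H_{s_0,s}|>C(u+n\teps_{s_0}^{\,\kappa})\Big)\le Ce^{-u^2/n}+Cne^{-\psi(u)}.
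\end{equation}
The index $N=\min\{j:\tau_j\ge s_0\}$ is a stopping time for $(\cG_{\tau_j})_j$, and $\tau_{N+n}\ge s_0+n$. The variables
\[
D_k=A_{N+k}-\E[A_{N+k}\mid\cG_{\tau_{N+k-1}}],\qquad k\ge1,
\]
are martingale differences with $|D_k|\le C\xi_{N+k}$. Split $[s_0,s]$ into complete excursions and at most two incomplete ones. The corrector terms telescope, so \eqref{eq:bias} gives
\[
\sup_{s\in[s_0,s_0+n]}|H_{s_0,s}|\le\max_{k\le n}|D_1+\dots+D_k|+C\max_{1\le k\le n}\xi_{N+k}+C\xi_N+Cn\teps_{s_0}^{\,\kappa}.
\]
By \eqref{eq:tails}, Lemma~\ref{lem:FN} applies to a constant multiple of $(D_k)$ and controls the first term. A union bound controls the second.

The third term belongs to the excursion that straddles $s_0$. For each $l\in\N_0$, at most one $\tau_{j-1}$ lies in $[s_0-l-1,s_0-l)$, and if this $j$ equals $N$, then $\tau_j-\tau_{j-1}>l$. Conditioning on $\cG_{\tau_{j-1}}$ and summing over $j$ and $l$, we obtain
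\begin{align*}
\P(\xi_N>u)&\le C\sum_{l\ge0}\min\{e^{-(1+\nu)\psi(cu)},e^{-\beta l/2}\}\\
&\le C(1+\psi(cu))\,e^{-(1+\nu)\psi(cu)}\le Ce^{-\psi(cu)}.
\end{align*}
This proves \eqref{eq:window}.

\underline{Return to slow time:}
For $i\in\N_0$, let $\eta_i=2^{-i}\eps$. The intervals $I_i=\{t\in[T_0,T_0+T]:\eta_i/2<\eps_t\le\eta_i\}$ partition $[T_0,T_0+T]$, and we discard the empty ones. The interval $\chi(I_i)$ starts at some $s_i$ and has length at most $n_i=\lceil2T/\eta_i\rceil\le(2T+1)/\eta_i$. Integration by parts gives
\[
\int_{s_i}^s\teps_u\,h(\tX_u,\tY_u)\,du=\teps_sH_{s_i,s}+\int_{s_i}^sH_{s_i,u}\,d(-\teps_u).
\]
Since $\teps$ is non-increasing, it follows that
\begin{equation}\label{eq:defect}
\sup_{t\in[T_0,T_0+T]}\Big|\int_{T_0}^th(X_u,Y_u)\,du\Big|\le\sum_i\eta_i\sup_{s\in[s_i,s_i+n_i]}|H_{s_i,s}|.
\end{equation}
Fix $\lambda\in(0,1/2)$, with $\lambda<1-1/r$ in case (i). Apply \eqref{eq:window} to the $i$-th term with $u=2\sqrt{2T+1}\,2^{-\lambda i}\delta/\eta_i$. The right-hand side of \eqref{eq:defect} is then at most $C\sum_i(2^{-\lambda i}\delta+\eta_i^\kappa)\le C(\delta+\eps^\kappa)$, outside an event of probability at most
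\[
C\sum_{i\ge0}\exp\big(-2^{(1-2\lambda)i}\delta^2/\eps\big)+\frac C\eps\sum_{i\ge0}2^i\exp\big(-\psi(2\cdot2^{(1-\lambda)i}\delta/\eps)\big).
\]
The first term is at most $Ce^{-\delta^2/\eps}$, because $\delta^2\ge\eps$. In case (i), the second is at most $C\eps^{r-1}\delta^{-r}$, because $r(1-\lambda)>1$. In case (ii), put $z=\delta/\eps\ge1$ and note that $\eps^{-1}\le z^2$. The second term is then at most $Cz^2e^{-(2z)^\alpha}\le Ce^{-z^\alpha}$.

So far, Lipschitz continuity of $\bar f$ has not been used. If it holds, Gr\"onwall's lemma bounds $\Delta_{T_0}$ by a constant times the left-hand side of \eqref{eq:defect}. This proves \eqref{eq:heavy} and \eqref{eq:light}.

\underline{Moments:}
Return to the original $p$ and $\kappa$. By Remark~\ref{rem:open}, \eqref{eq:heavy} holds for some $r'>r$. Hence, for every $a\ge0$,
\begin{equation}\label{eq:excess}
\begin{split}
\E\big[(\Delta_{T_0}/C-\eps^\kappa-a)_+^r\big]&\le C\int_0^\infty\delta^{r-1}\Big(e^{-(a^2+\delta^2)/\eps}+\min\{1,\eps^{r'-1}\delta^{-r'}\}\Big)d\delta\\
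&\le C\eps^{r/2}e^{-a^2/\eps}+C\eps^{r-r/r'}\le C\eps^{r/2}e^{-a^2/\eps}+C\eps^{r-1}.
\end{split}
\end{equation}
The choice $a=0$ gives \eqref{eq:moment}. The same computation applies to the left-hand side of \eqref{eq:defect}.
\end{proof}

\section{Proofs of the lower bounds}\label{sec:lower}

We keep the fast-time notation of Section~\ref{sec:proof}. Let $J_i=\{t\ge0:2^{-i-1}<\eps_t\le2^{-i}\}$. The interval $\chi(J_i)$ has length at least $2^i|J_i|$, and every $t\in J_i$ satisfies $t\le\sum_{j\le i}|J_j|$. By contraposition, we obtain for every $b>0$
\begin{align}
\limsup_{t\to\infty}t\eps_t^b=\infty\ &\Longrightarrow\ \limsup_{i\to\infty}2^{-bi}|J_i|=\infty,\label{eq:Jpoly}\\
\limsup_{t\to\infty}\eps_t^b\log t>0\ &\Longrightarrow\ |J_i|\ge e^{c_12^{bi}}\text{ for some $c_1>0$ and infinitely many $i$}.\label{eq:Jlog}
\end{align}

\subsection{The bias}
In the following example, the fast variable synchronizes with a moving point. Its lag is typically of order $\eps$, but the noise occasionally amplifies it to order one. In the theory of synchronization, this effect is known as bubbling \cite{ABS94}.

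\begin{proof}[Proof of Theorem~\ref{th:bias}]
Fix $\kappa<q<\kappa_0<\kappa_1$, and take $A\ge p$ so large that $q(A-1)/(A-q)\ge\kappa$. Let $k\colon\R\to\R$ be smooth and odd, with $0\le k'\le1$, $k=0$ on $[-2,2]$ and $k'=1$ outside $[-3,3]$. For $d_1=2$, $d_2=1$ and $z=y-\sin x_1$, set
\[
f=\Big(1,\frac{z^2}{1+z^2}\Big),\qquad g=G(z):=\frac{1-\kappa_0}2\,z-Ak(z),\qquad\sigma=z.
\]
Then $Q_A=-\frac12(A+\kappa_0)y^2+O(V(y))$, so the fast variable is $A$-confining. Let $\cE_s=\exp(B_s-\kappa_0s/2)$. The difference of two frozen solutions driven by $B$ solves a linear equation, and its modulus is at most $|y-y'|\cE_s$. Since $\E[\cE_s^q]=e^{-q(\kappa_0-q)s/2}$, Lemma~\ref{lem:frozen}(iv) gives $\kappa$-mixing. Moreover, $\mu_x$ is the Dirac mass at $\sin x_1$, so $\bar f=(1,0)$.

Start from the origin, so that $X^1_t=t$. Let $T_0\in2\pi/3+2\pi\N$ tend to infinity and write $\eps=\eps_{T_0}$. On $[T_0,T_0+2]$ we have $\cos t\le-1/2$ and $\eps/2\le\eps_t\le\eps$. Shift fast time so that this window starts at $0$. On $[0,2/\eps]$, the lag $z_s=\tY_s-\sin\tX^1_s$ satisfies
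\[
dz_s=(G(z_s)+\phi_s)\,ds+z_s\,dB_s,\qquad\phi_s=-\teps_s\cos\tX_s^1\ge\eps/4.
\]
Put $\Gamma_s=\cE_s\exp(-A\int_0^sk(z_u)/z_u\,du)$, where $0\le k(z)/z\le1$. Variation of constants gives
\begin{equation}\label{eq:voc}
z_t=\frac{\Gamma_t}{\Gamma_s}z_s+\int_s^t\frac{\Gamma_t}{\Gamma_u}\phi_u\,du,\qquad s\le t.
\end{equation}
Thus $z\ge0$ on $[1/\eps,2/\eps]$ whenever $|z_0|\le\frac\eps4\int_0^{1/\eps}\cE_u^{-1}du$. This event has probability tending to one, because $\cE_u^{-1}\to\infty$ almost surely and $\E|z_0|\le C$ by Lemma~\ref{lem:frozen}(i).

Let $\ell=2\kappa_0^{-1}\log(1/\eps)$, and consider a segment $[s,s+\ell+2]\subset[1/\eps,2/\eps]$ with $z_s\ge0$. Suppose that
\[
\tfrac12\le\cE_u/\cE_s\le2\quad\text{for all }u\in[s,s+1],\qquad\cE_{s+1+\ell}/\cE_{s+1}\ge16/\eps.
\]
Then $z$ reaches $[1,\infty)$ by time $s+1+\ell$. Otherwise $k(z)$ would vanish on $[s,s+1+\ell]$, and \eqref{eq:voc} would give $z_{s+1+\ell}\ge\frac\eps4\cdot\frac{16}\eps\cdot\frac14=1$. The displayed event is independent of $\cG_s$, and its probability is
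\[
c\,\P\big(B_\ell\ge2\log(1/\eps)+\log16\big)=\eps^{\kappa_0+o(1)}.
\]
By \eqref{eq:voc}, after reaching $[1,\infty)$ the lag stays above $e^{-A}/2$ for one unit of time with conditional probability at least $c$. Each segment therefore contributes at least $\eps^{1+\kappa_0+o(1)}$ to the expected increment of the non-decreasing coordinate $X^2$. There are $\lfloor1/(\eps(\ell+2))\rfloor$ disjoint segments, and the averaged flow leaves this coordinate fixed. Hence $\E[\Delta_{T_0}]\ge\eps^{\kappa_0+o(1)}$.
\end{proof}

\subsection{Accumulation of small fluctuations}

\begin{proof}[Proof of Theorem~\ref{th:nonconv}]
By Remark~\ref{rem:open}, we may assume $p$-confinement with $p>2$ and $\kappa$-mixing with $\kappa\in(0,1)$. Changing the sign of $w$ if necessary, we also assume $\langle w,\bar f(x^*)\rangle\ge0$. We omit the frozen parameter $x^*$ from the notation.

\underline{The frozen process:}
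By Lemma~\ref{lem:Phi},
\[
M^y_m=\Big\langle w,\ \Phi(\hat Y^y_m)-\Phi(y)+\int_0^mh(\hat Y^y_s)\,ds\Big\rangle
\]
is a martingale. Let $q(y)=\E[(M^y_1)^2]$. Under the stationary law, the second moment of $M_m$ is $m\mu(q)$, and $\Phi\in L^2(\mu)$. The variance assumption therefore forces $\mu(q)>0$. By Fatou's lemma, $q$ is lower semicontinuous, so there is a bounded Lipschitz function $0\le\tilde q\le q$ with $\mu(\tilde q)>0$. Lemma~\ref{lem:frozen} and Burkholder's inequality give
\begin{gather*}
\E[(M^y_m)^2]\ge\sum_{k<m}P_k\tilde q(y)\ge m\mu(\tilde q)-CV(y),\\
\E|M^y_m|^p\le Cm^{p/2-1}\sum_{k<m}P_kV^p(y)\le Cm^{p/2}\big(1+V(y)^p/m\big).
\end{gather*}
Let $V(y)\le R_0$, and let $m$ be large in terms of $R_0$. Then $\zeta=M^y_m/\sqrt m$ is centered, with $\E\zeta^2\ge c$ and $\E|\zeta|^p\le C$. H\"older's inequality bounds $\E\zeta_+=\frac12\E|\zeta|$ from below, and the Paley--Zygmund inequality yields $\P(\zeta\ge3c_0)\ge3c_0$. Here $c_0>0$ depends on neither $R_0$ nor $m$. By Lemma~\ref{lem:frozen}(i), if first $R_0$ and then $m$ are large, we have $\P(V(\hat Y^y_m)>R_0-1)\le c_0$. As $|\Phi|\le CV$, we obtain for large $m$
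\[
\P\Big(\int_0^m\langle w,f(\hat Y^y_s)\rangle\,ds\ge2c_0\sqrt m,\ V(\hat Y^y_m)\le R_0-1\Big)\ge2c_0.
\]
Fix such an $m$ with $m>c_1^{-1}\log(1/c_0)$, where $c_1$ is given by \eqref{eq:Jlog} with $b=1$.

\underline{The coupled process:}
Call a block $[s,s+m]$ \emph{successful} if
\[
\int_s^{s+m}\langle w,f(\tX_u,\tY_u)\rangle\,du\ge c_0\sqrt m\qquad\text{and}\qquad v_{s+m}\le R_0.
\]
Suppose that $v_s\le R_0$, $|\tX_s-x^*|\le\varrho$ and $\teps_s\le\varrho$. Let $\hat Y$ be the frozen process started from $\tY_s$ and driven by $B$. By Gr\"onwall's lemma, the supremum distance between $(\tX,\tY)$ and $(x^*,\hat Y)$ on the block has conditional $L^2$-norm at most $C_{m,R_0}\varrho$. We can therefore fix $\varrho<c_0/(4\sqrt m)$ so small that the block is successful with conditional probability at least $c_0$.

Take a large $i$ with $|J_i|\ge e^{c_12^i}$, and put $n=\lceil2^i/m\rceil$. The interval $\chi(J_i)$ contains at least $|J_i|/3$ consecutive segments of $n$ blocks each. If all blocks of a segment $I$ are successful, integration by parts with the monotone weight $\teps^{-1}\le2^{i+1}$ gives
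\[
\frac{c_02^i}{\sqrt m}\le\int_I\teps_s^{-1}\,d\langle w,\tX_s\rangle\le2^{i+2}\sup_{s\in I}|\tX_s-x^*|.
\]
The supremum then exceeds $\varrho$. Call a segment \emph{good} if $v\le R_0$ at its start. Conditioning block by block, we see that during a good segment $|\tX-x^*|$ exceeds $\varrho$ with conditional probability at least $c_0^n$.

Since $\sup_s\E v_s\le C$, Markov's inequality shows that at least half of the segments are good, except with probability $C/R_0$. Conditioning segment by segment, we conclude that
\[
\P\Big(\sup_{t\in J_i}|X_t-x^*|\le\varrho\Big)\le\frac C{R_0}+(1-c_0^n)^{|J_i|/6}.
\]
By the choice of $m$, we have $c_0^n|J_i|\to\infty$ along the chosen indices. Fatou's lemma gives $\P(X_t\to x^*)\le C/R_0$, and $R_0$ can be arbitrarily large.
\end{proof}

\subsection{One large excursion}

\begin{proof}[Proof of necessity in Theorem~\ref{th:APT}]
All examples have $d_1=d_2=1$ and smooth coefficients with bounded derivatives.

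Suppose first that \eqref{eq:condlight} fails with $\alpha=1$. Take $f=\tanh y-\tanh x$, $g=-y$ and $\sigma=1$. This system belongs to every class under consideration and satisfies \eqref{eq:dissi}. Here $\bar f=-\tanh x$ and $|\mathbf x_1(x)|\le|x|-c\min\{|x|,1\}$, so every asymptotic pseudo-trajectory converges to $0$. By reversibility, the stationary covariance function of $\tanh\hat Y$ is $\|P_{s/2}\tanh\|^2_{L^2(\mu)}$, which is non-negative and positive near $s=0$. Thus Theorem~\ref{th:nonconv} applies, and $\P(X_t\to0)=0$.

In the remaining cases $\gamma>0$, and we take
\[
f=V(y)^\gamma,\qquad g=-by,\qquad\sigma=V(y)^\theta,\qquad\text{with }2b+1>p.
\]
The fast variable is $p$-confining. It is $1$-mixing, since synchronously coupled solutions stay ordered and the drift is linear. It satisfies \eqref{eq:dissi}, since $|\sigma'|\le1$. The function $\bar f$ is constant.

The process $\tY$ is an autonomous diffusion. Its scale function is given by $\mathfrak s(0)=0$ and $\mathfrak s'(y)=\exp(2b\int_0^yzV(z)^{-2\theta}dz)$. For $u\ge1$,
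\[
\mathfrak s(u)\le Cu^{2b+1}\quad\text{if }\theta=1,\qquad\mathfrak s(u)\le\exp(Cu^{2-2\theta})\quad\text{if }\theta<1.
\]
The even, non-negative function $U(y)=2\int_0^y\mathfrak s'(z)\int_0^z(\sigma^2\mathfrak s')^{-1}(z')\,dz'\,dz$ satisfies $\mathcal LU=1$ and $U(u)\le C\mathfrak s(u)$. By Dynkin's formula, the expected time to reach $\{|y|\ge u\}$ from any point is at most $C\mathfrak s(u)$.

Let $u_i=(\vartheta2^i)^{1/\gamma}$. We choose $b$ and $\vartheta>0$ such that
\begin{equation}\label{eq:hit}
\liminf_{i\to\infty}\frac{\mathfrak s(u_i)}{2^i|J_i|}=0.
\end{equation}
If \eqref{eq:condheavy} fails, there is $r_0>r$ with $\limsup t\eps_t^{r_0-1}=\infty$. We then take $2b+1=\gamma r_0$ and $\vartheta=1$, and use \eqref{eq:Jpoly}. If \eqref{eq:condlight} fails with $\alpha=2(1-\theta)/\gamma<1$, we take $b=p$. Then $\mathfrak s(u_i)\le\exp(C\vartheta^\alpha2^{\alpha i})$ for large $i$, and \eqref{eq:Jlog} gives \eqref{eq:hit} for small $\vartheta$.

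Along a subsequence as in \eqref{eq:hit}, with probability tending to one, $|\tY|$ reaches $[u_i,\infty)$ during the first half of $\chi(J_i)$. Fix $s_*\in(0,1]$. By linear growth of the coefficients and Doob's inequality, $|\tY|$ then stays above $u_i/2$ for a time $s_*$ with conditional probability at least $1-Cs_*$. On this event, $X$ increases by at least
\[
2^{-i-1}s_*(u_i/2)^\gamma\ge s_*\vartheta/4
\]
within a slow time of at most $2^{-i}$. An asymptotic pseudo-trajectory of a constant vector field can do this only for finitely many $i$. By Fatou's lemma, $X$ is an asymptotic pseudo-trajectory with probability at most $Cs_*$, and $s_*$ is arbitrary.
\end{proof}

\section{Auxiliary Results}\label{sec:aux}

Throughout this section, Assumptions~\ref{assu:coeff} and~\ref{assu:eps} hold and the fast variable is $p$-confining. We treat in turn the frozen equation, the corrector, the excursions and the martingale inequality.

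\subsection{Moment bounds and mixing of the frozen equation}

\begin{lemma}\label{lem:frozen}
The following statements hold with constants independent of $x$.
\begin{enumerate}
\item[(i)] One has $P^x_tV\le e^{-\beta t}V+K/\beta$ and $P^x_tV^p\le e^{-ct}V^p+C$. Moreover, $\sup_s\E v_s\le C$.
\item[(ii)] Under $\kappa$-mixing there is a unique invariant law $\mu_x$. It satisfies $\mu_x(V^p)\le C$ and $\mathcal W_1(P^x_t(y,\cdot),\mu_x)\le Ce^{-\beta t}V(y)$.
\item[(iii)] For $\kappa\in[0,1)$, $\kappa$-mixing implies $\kappa'$-mixing for some $\kappa'>\kappa$.
\item[(iv)] If $\E|\hat Y^{x,y}_t-\hat Y^{x,y'}_t|^q\le Ce^{-ct}|y-y'|^q$ for some $q\in(0,1)$ and all $x,y,y',t$, then the fast variable is $\kappa$-mixing with $\kappa=q(p-1)/(p-q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Since $Q_1\le Q_p$, we have $\mathcal LV\le K-\beta V$ and $\mathcal LV^p\le C-cV^p$, uniformly in $x$. The claims follow from It\^o's formula.

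(ii): Since $|y-y'|\le V(y)+V(y')$, Kantorovich duality and (i) give
\[
\mathcal W_1\big(P^x_{t+s}(y,\cdot),P^x_t(y',\cdot)\big)\le Ce^{-\beta t}\big(V(y)+V(y')\big),\qquad s,t\ge0.
\]
Hence $P^x_t(y,\cdot)$ converges at the stated rate to a limit $\mu_x$ that does not depend on $y$. By the Feller property, $\mu_x$ is invariant, and the convergence shows that it is the only invariant law. The moment bound follows from (i).

(iii): Synchronous coupling bounds the distance in Definition~\ref{def:main} by $e^{\Lambda t}|y-y'|$ for some $\Lambda>0$. Take the geometric mean of this bound and the mixing bound, with weights $\vartheta$ and $1-\vartheta$, where $0<\vartheta\Lambda<(1-\vartheta)\beta$. This gives the claim with $\kappa'=\kappa+\vartheta(1-\kappa)$.

(iv): Let $Z$ be the difference of the two solutions and $\vartheta=(p-1)/(p-q)$. H\"older's inequality gives $\E|Z|\le(\E|Z|^q)^\vartheta(\E|Z|^p)^{1-\vartheta}$. Now use (i), $q\vartheta=\kappa$ and $p(1-\vartheta)=1-\kappa$.
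\end{proof}

\subsection{H\"older regularity of the corrector}

\begin{lemma}\label{lem:Phi}
Let the fast variable be $\kappa$-mixing with $\kappa\in(0,1]$. Then $\bar f$ is bounded and $\kappa$-H\"older continuous, $|h|\le CV^\gamma$ and $|\Phi|\le CV$. The process $\Phi(x,\hat Y^{x,y}_t)+\int_0^th(x,\hat Y^{x,y}_s)\,ds$ is a continuous martingale. If $\kappa<1$, both $\varphi=h$ and $\varphi=\Phi$ satisfy
\begin{equation}\label{eq:holder}
|\varphi(x,y)-\varphi(x',y')|\le C\big(|x-x'|+|y-y'|\big)^\kappa\big(V(y)+V(y')\big)^{1-\kappa}.
\end{equation}
\end{lemma}

\begin{proof}
Let $F_t(x,y)=P^x_t[f(x,\cdot)](y)$ and $u_t=F_t-\bar f$, so that $h=u_0$ and $\Phi=\int_0^\infty u_t\,dt$. By Lemma~\ref{lem:frozen}(ii) and the mixing condition, $\bar f$ is bounded and
\begin{equation}\label{eq:ut}
\begin{split}
|u_t(x,y)|&\le Ce^{-\beta t}V(y),\\
|u_t(x,y)-u_t(x,y')|&\le Ce^{-\beta t}|y-y'|^\kappa\big(V(y)+V(y')\big)^{1-\kappa}.
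\end{split}
\end{equation}
This gives the growth bounds and the continuity of $\Phi$ in $y$. Fubini's theorem gives $P^x_t\Phi-\Phi=-\int_0^tP^x_sh\,ds$, and the martingale property follows from the Markov property.

For the dependence on $x$, write $t=ns$ with $n=\lceil t\rceil$. Then $s\le1$, and $s\ge1/2$ if $n\ge2$. We use the identity
\[
P^x_t-P^{x'}_t=\sum_{j=0}^{n-1}P^{x'}_{(n-1-j)s}\,(P^x_s-P^{x'}_s)\,P^x_{js}.
\]
Gr\"onwall's lemma gives $\E|\hat Y^{x,z}_s-\hat Y^{x',z}_s|\le C|x-x'|$. By \eqref{eq:ut} and H\"older's inequality,
\[
\big|(P^x_s-P^{x'}_s)[F_{js}(x,\cdot)](z)\big|\le Ce^{-\beta j/2}|x-x'|^\kappa V(z)^{1-\kappa}.
\]
Moreover, $P^{x'}_uV^{1-\kappa}\le CV^{1-\kappa}$ for all $u\ge0$ by Jensen's inequality, and $|f(x,z)-f(x',z)|\le C\min\{|x-x'|,V(z)\}$. Summing over $j$, we obtain
\[
|F_t(x,y)-F_t(x',y)|\le C|x-x'|^\kappa V(y)^{1-\kappa}.
\]
Letting $t\to\infty$ with $y=0$ shows that $\bar f$ is $\kappa$-H\"older continuous. Hence the last bound also holds for $u_t$.

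If $\kappa<1$, Lemma~\ref{lem:frozen}(iii) allows us to use this bound with some $\kappa'>\kappa$. Interpolating with the first line of \eqref{eq:ut} gives
\[
|u_t(x,y)-u_t(x',y)|\le Ce^{-\beta(1-\kappa/\kappa')t}\,|x-x'|^\kappa V(y)^{1-\kappa}.
\]
Together with the second line of \eqref{eq:ut}, this yields \eqref{eq:holder}, by setting $t=0$ for $h$ and by integrating over $t$ for $\Phi$.
\end{proof}

\subsection{Excursions of the fast process}
We use the notation of the proof of Theorem~\ref{th:main}. Fix $j\ge1$, and write $S=\tau_{j-1}$, $\tau=\tau_j$ and $\E_S=\E[\,\cdot\mid\cG_S]$. Note that $v_S\le R$ and that $K-\beta v_s^2/2\le0$ for $s\in[S+1,\tau)$.

\begin{lemma}\label{lem:exc}
The times $\tau_j$ are almost surely finite, \eqref{eq:tails} holds, and
\begin{equation}\label{eq:return}
\E_S\big[v_{S+l}\mathbf 1_{\{S+l<\tau\}}\big]\le Ce^{-\beta l/2},\qquad l\in\N_0.
\end{equation}
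\end{lemma}

\begin{proof}
By induction, we may assume that $S$ is finite. The drift of $e^{\beta(s-S)/2}v_s$ is at most $e^{\beta(s-S)/2}(K-\beta v_s^2/2)/v_s$. This is bounded by $Ke^{\beta/2}$ on $[S,S+1]$ and is non-positive on $[S+1,\tau)$. Optional stopping gives \eqref{eq:return}. Since $v\ge1$, the second bound in \eqref{eq:tails} and the finiteness of $\tau$ follow. For $\gamma=0$ we have $\xi_j=\tau-S$, so the first bound follows too.

Let $\gamma>0$. For $s\in[S,\tau]$, consider
\[
Z_s=v_s^\gamma+\frac{\gamma\beta}4\int_S^sv_u^\gamma\,du+K(S+1-s)_+\ \ge v_s^\gamma.
\]
Put $a_s=|\sigma(\tX_s,\tY_s)^\top\tY_s|^2/v_s^2$, so that $a_s\le K^2v_s^{2\theta}$ and $d[Z]_s=\gamma^2v_s^{2\gamma-2}a_s\,ds$. For $F\in C^2$ with $F'>0$, It\^o's formula shows that the drift of $F(Z_s)$ equals $F'(Z_s)$ times
\begin{equation}\label{eq:drift}
\gamma v_s^{\gamma-2}\Big(Q_\gamma(\tX_s,\tY_s)+\frac\beta4v_s^2+\frac\gamma2v_s^\gamma a_s\frac{F''(Z_s)}{F'(Z_s)}\Big)-K\mathbf 1_{\{s<S+1\}}.
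\end{equation}

In case (i), take $F(z)=z^{p'/\gamma}$. The last term in the bracket is at most $(p'-\gamma)a_s/2=Q_{p'}-Q_\gamma$.

In case (ii), take $F(z)=\exp(\lambda z^\alpha)$ with $\lambda=\beta/(2K^2)$. Then $F''(z)/F'(z)\le\lambda z^{\alpha-1}$. As $\alpha\le1$ and $\gamma\alpha+2\theta\le2$, the last term in the bracket is at most $\frac\lambda2K^2v_s^{\gamma\alpha+2\theta}\le\beta v_s^2/4$.

In both cases the bracket is at most $K-\beta v_s^2/2$. Since $\gamma v_s^{\gamma-2}\le1$, the expression \eqref{eq:drift} is non-positive on $[S,\tau)$. Thus $F(Z)$, stopped at $\tau$, is a non-negative local supermartingale, and Fatou's lemma gives
\[
\E_S\big[F(\gamma\beta\xi_j/4)\big]\le F(R+K).
\]
Markov's inequality yields the first bound in \eqref{eq:tails}. In case (i) we take $1+\nu=p'/p$, and in case (ii) we take $\nu=1$ and $c$ small.
\end{proof}

\begin{lemma}\label{lem:bias}
If the fast variable is $\kappa$-mixing with $\kappa\in(0,1)$, then \eqref{eq:bias} holds.
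\end{lemma}

\begin{proof}
Let $\Psi_s=\Phi(\tX_s,\tY_s)+H_{S,s}$, so that
\[
A_j=\sum_{l\ge0}\big(\Psi_{(S+l+1)\wedge\tau}-\Psi_{S+l}\big)\mathbf 1_{\{S+l<\tau\}}.
\]
Fix $l$ and put $\rho=S+l$. Let $(\hat Y_s)_{s\ge\rho}$ solve the frozen SDE with parameter $\tX_\rho$, initial value $\tY_\rho$ and driving noise $B$. All suprema below are over $s\in[\rho,\rho+1]$. By linear growth, $\E_\rho\sup(v_s^2+V(\hat Y_s)^2)\le Cv_\rho^2$, and $\sup|\tX_s-\tX_\rho|\le K\teps_\rho\sup v_s$. Lipschitz continuity, Doob's inequality and Gr\"onwall's lemma then give
\[
\E_\rho\sup\big(|\tX_s-\tX_\rho|^2+|\tY_s-\hat Y_s|^2\big)\le C\teps_\rho^{\,2}v_\rho^2.
\]
By \eqref{eq:holder} and H\"older's inequality, it follows that
\[
\E_\rho\sup\big|\varphi(\tX_s,\tY_s)-\varphi(\tX_\rho,\hat Y_s)\big|\le C\teps_\rho^{\,\kappa}v_\rho,\qquad\varphi\in\{h,\Phi\}.
\]
By Lemma~\ref{lem:Phi}, the process $\Phi(\tX_\rho,\hat Y_s)+\int_\rho^sh(\tX_\rho,\hat Y_u)\,du$ is a martingale for $s\ge\rho$. Optional stopping at $(\rho+1)\wedge\tau$ therefore shows that, on $\{\rho<\tau\}$,
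\[
\big|\E_\rho[\Psi_{(\rho+1)\wedge\tau}-\Psi_\rho]\big|\le C\teps_S^{\,\kappa}v_\rho.
\]
On the same event, the growth bounds give $\E_\rho|\Psi_{(\rho+1)\wedge\tau}-\Psi_\rho|\le Cv_\rho$. By \eqref{eq:return}, the series for $A_j$ converges absolutely in $L^1$, and $|\E_SA_j|\le C\teps_S^{\,\kappa}\sum_le^{-\beta l/2}$.
\end{proof}

\subsection{A martingale inequality}
The next lemma follows from the classical truncation method of \cite{FN71,Fuk73}. We include the proof for the form that we use.

\begin{lemma}\label{lem:FN}
Let $\psi$ be as in \eqref{eq:psi}, with $\alpha\in(0,1]$ or $r\in(1,\infty)\setminus\{2\}$. Let $(D_k)$ be $\R^d$-valued martingale differences for a filtration $(\mathcal H_k)$, with $\P(|D_k|>u\mid\mathcal H_{k-1})\le C_0e^{-\psi(u)}$ for all $u>0$. Then there is $C=C(C_0,\psi,d)$ such that, for all $n\in\N$ and $u>0$,
\[
\P\Big(\max_{k\le n}|D_1+\dots+D_k|>Cu\Big)\le Ce^{-u^2/n}+Cne^{-\psi(u)}.
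\]
\end{lemma}

\begin{proof}
It suffices to bound the upper tail for $d=1$. The event that $|D_k|>u$ for some $k\le n$ has probability at most $C_0ne^{-\psi(u)}$, so we may truncate at level $u$.

Suppose that $\psi(u)=u^\alpha$ or $r>2$. Then there are $a\in(0,1)$ and $C_1$ with $\E[D_k^2e^{a\psi(|D_k|)}\mid\mathcal H_{k-1}]\le2C_1$. Let $D_k'=\min\{D_k,u\}$ and $\lambda=\min\{u/n,\,a\psi(u)/u\}$. Since $\psi$ is concave and increasing with $\psi(0)=0$, we have $\lambda(D_k')_+\le a\psi(|D_k|)$. From $e^z\le1+z+\frac12z^2e^{z_+}$ and $\E[D_k'\mid\mathcal H_{k-1}]\le0$, we obtain $\E[e^{\lambda D_k'}\mid\mathcal H_{k-1}]\le e^{C_1\lambda^2}$. As $n\lambda^2\le\lambda u$, the maximal inequality for supermartingales gives
\[
\P\Big(\max_{k\le n}(D_1'+\dots+D_k')>(C_1+1/a)u\Big)\le e^{-\lambda u/a}\le e^{-u^2/n}+e^{-\psi(u)}.
\]

If $1<r<2$, we may assume $n\le u^r$, since the claim is otherwise trivial. For $D_k'=D_k\mathbf 1_{\{|D_k|\le u\}}$, the tail bound gives $|\E[D_k'\mid\mathcal H_{k-1}]|\le Cu^{1-r}$ and $\E[(D_k')^2]\le Cu^{2-r}$. The conditional means thus add up to at most $Cu$. By Doob's inequality, the centered partial sums exceed $u$ with probability at most $Cnu^{-r}$. This is at most $Cne^{-\psi(u)}$, because $u\ge1$.
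\end{proof}

\end{document}
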